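\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A direct proof of variational consistency\\ under bounded Kullback--Leibler divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variational approximation should concentrate at the true parameter whenever the posterior does. Nguyen, Westerhout, Guilmeau and Arbel proved that it does so, on any metric space, if its Kullback--Leibler divergence to the posterior stays bounded. We prove their theorem in full generality from the inequality $x\le e^x$ and the definition of weak convergence. The proof needs no tightness, subsequences, lower semicontinuity, data processing or Portmanteau theorem, and it applies unchanged to arbitrary topological spaces.
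\end{abstract}

\noindent\textbf{Keywords:} Entropy inequality, Kullback--Leibler divergence, Posterior consistency, Variational inference.

\section{Introduction}

Variational inference replaces a posterior distribution $\mu_n$, based on $n$ observations, by a tractable measure $\nu_n$ chosen to make the Kullback--Leibler (KL) divergence $\KL(\nu_n\Vert\mu_n)$ small. Suppose that $\mu_n$ is consistent, in the sense that it converges weakly to the Dirac mass at a point $\theta_0$. How much control of the divergence is needed for $\nu_n$ to be consistent as well?

Answers under assumptions on the model and the variational family were given by \citet{wang2019}, \citet{alquier2020} and \citet{zhang2020}, among others. The main theorem of \citet[Thm.~2]{nguyen2026} is that, on any metric space, a bounded divergence suffices. Their proof derives a bound on probabilities of sets from the Donsker--Varadhan inequality and uses it to transfer asymptotic tightness from $(\mu_n)$ to $(\nu_n)$. It then extracts subsequential limits by Prohorov's theorem and identifies them through the joint lower semicontinuity of the divergence.

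Shorter proofs can already be assembled from known inequalities. The bound on sets just mentioned, found in \citet[proof of Thm.~5]{ray2022} and \citet{ohn2024}, can be applied directly to complements of balls around $\theta_0$. This avoids compactness, but takes three steps: proving the bound, passing from weak convergence to probabilities of sets, and passing back. One can instead use the Fano inequality for $[0,1]$-valued random variables of \citet{gerchinovitz2020}. This avoids sets, but rests on a data-processing inequality for expectations and an estimate of the divergence between Bernoulli laws.

In this note, we work with a single test function and the inequality $x\le e^x$. If $g$ is bounded, continuous and zero at $\theta_0$, then $\int e^{tg}\dd\mu_n\to1$ however large the constant $t$ is. Consequently $t\int g\dd\nu_n$ has an asymptotic upper bound that does not depend on $t$, and this forces consistency. The ingredients are classical. \citet{zhang2020} apply an entropy inequality to a multiple of a loss, and control the resulting exponential moment by posterior tail estimates. Taking weak limits in such an inequality is the usual proof of lower semicontinuity \citep[Lemma~1.4.3]{dupuis1997}. Our contribution is the observation that, for a Dirac limit, these two moves give the whole theorem, and that they require only a crude inequality which can be checked pointwise.

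Section~\ref{sec:main} contains the complete proof, which consists of Lemma~\ref{lem:entropy} and Theorem~\ref{thm:main} and relies on none of the results cited above. We then recover the other two metric-space theorems of \citet{nguyen2026}, on approximate minimisers in Corollary~\ref{cor:variational} and on tightness in Proposition~\ref{prop:tight}.

\medskip
\noindent\textbf{Notations.} The Borel probability measures on a metric space $(\mathcal X,d)$ form the set $\mathcal P(\mathcal X)$. Weak convergence $\mu_n\rightsquigarrow\delta_{\theta_0}$ means that $\int f\dd\mu_n\to f(\theta_0)$ for every bounded continuous $f:\mathcal X\to\mathbb R$. The divergence $\KL(\nu\Vert\mu)$ equals $\int\log(\mathrm d\nu/\mathrm d\mu)\dd\nu$ when $\nu\ll\mu$, and is infinite otherwise.

\section{Consistency in metric spaces through test functions}
\label{sec:main}

The following lemma is a weak form of the inequality of \citet{donsker1983}, and of its version without a logarithm in \citet{nguyen2010}. Giving up the sharp constant removes any need for Jensen's inequality or convex duality.

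\begin{lemma}\label{lem:entropy}
For $\mu,\nu\in\mathcal P(\mathcal X)$ and every bounded measurable $h:\mathcal X\to\mathbb R$,
\[
\int h\dd\nu\le\KL(\nu\Vert\mu)+\int e^h\dd\mu.
\]
\end{lemma}

\begin{proof}
We may assume that $\nu\ll\mu$, with density $r$. On the set $\{r>0\}$, which carries $\nu$, the inequality $x\le e^x$ gives $h-\log r\le e^h/r$. Integrating against $\mathrm d\nu=r\dd\mu$ yields
\[
\int h\dd\nu-\KL(\nu\Vert\mu)\le\int_{\{r>0\}}e^h\dd\mu\le\int e^h\dd\mu.\qedhere
\]
\end{proof}

\subsection{A direct consistency argument}

\begin{theorem}[{\citealp[Thm.~2]{nguyen2026}}]\label{thm:main}
Suppose that $\mu_n,\nu_n$ are Borel probability measures on a metric space $\mathcal X$, with $\mu_n\rightsquigarrow\delta_{\theta_0}$ and $M=\limsup_n\KL(\nu_n\Vert\mu_n)<\infty$. Then $\nu_n\rightsquigarrow\delta_{\theta_0}$.
\end{theorem}

\begin{proof}
Let $f$ be bounded and continuous, put $g=|f-f(\theta_0)|$, and fix $t>0$. Lemma~\ref{lem:entropy} with $h=tg$ gives
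\[
\left|\int f\dd\nu_n-f(\theta_0)\right|\le\int g\dd\nu_n\le\frac1t\left\{\KL(\nu_n\Vert\mu_n)+\int e^{tg}\dd\mu_n\right\}.
\]
The function $e^{tg}$ is bounded, continuous and equal to $1$ at $\theta_0$, so the last integral tends to $1$. The left-hand side therefore has limit superior at most $(M+1)/t$. Now let $t\to\infty$.
\end{proof}

\begin{remark}
The metric was never used. Theorem~\ref{thm:main} thus holds, with the same proof, on any topological space, when weak convergence is defined by bounded continuous functions.
\end{remark}

\subsection{Application to variational sequences}

The statement for approximate minimisers follows at once, as it does in the original paper.

\begin{corollary}[{\citealp[Thm.~3]{nguyen2026}}]\label{cor:variational}
Let $\mu_n\rightsquigarrow\delta_{\theta_0}$, let $\mathcal F_n\subseteq\mathcal P(\mathcal X)$, and put $m_n=\inf_{\nu\in\mathcal F_n}\KL(\nu\Vert\mu_n)$. Suppose that $\nu_n\in\mathcal F_n$ satisfies $\KL(\nu_n\Vert\mu_n)\le m_n+\epsilon_n$, where $\limsup_n m_n<\infty$ and $\limsup_n\epsilon_n<\infty$. Then $\nu_n\rightsquigarrow\delta_{\theta_0}$.
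\end{corollary}

\begin{proof}
The hypotheses give $\limsup_n\KL(\nu_n\Vert\mu_n)<\infty$, so Theorem~\ref{thm:main} applies.
\end{proof}

Moment conditions that keep $m_n$ bounded are given in \citet[Sections~3 and~4]{nguyen2026}.

\subsection{Relation to the tightness of KL level sets}

Consistency no longer depends on the tightness theorem of \citet{nguyen2026}, but that theorem also covers targets without a Dirac limit. For completeness, we check that their argument for it goes through with Lemma~\ref{lem:entropy}. Write $K^a=\{x:d(x,K)<a\}$. A sequence $(\mu_n)$ is asymptotically tight if, for each $\zeta>0$, some compact $K$ satisfies $\limsup_n\mu_n(\mathcal X\setminus K^a)\le\zeta$ for all $a>0$.

\begin{proposition}[{\citealp[Thm.~1]{nguyen2026}}]\label{prop:tight}
Let $(\mu_n)$ be asymptotically tight, and let $\epsilon_n\in[0,\infty]$ satisfy $M=\limsup_n\epsilon_n<\infty$. For each $\eta>0$ there is a compact $K$ such that
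\[
\limsup_{n\to\infty}\nu_n(\mathcal X\setminus K^a)\le\eta
\]
for all $a>0$ and all sequences $(\nu_n)$ in $\mathcal P(\mathcal X)$ with $\KL(\nu_n\Vert\mu_n)\le\epsilon_n$.
\end{proposition}

\begin{proof}
Put $t=(M+2)/\eta$, and take the compact set $K$ associated with $(\mu_n)$ and $\zeta=e^{-t}$. Let $A=\mathcal X\setminus K^a$, and let $h$ equal $t$ on $A$ and $0$ elsewhere. Lemma~\ref{lem:entropy} gives $t\,\nu_n(A)\le\epsilon_n+1+e^t\mu_n(A)$. Hence $\limsup_n\nu_n(A)\le(M+2)/t=\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alquier and Ridgway(2020)]{alquier2020}
Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. \emph{The Annals of Statistics} \textbf{48}, 1475--1497.

\bibitem[Donsker and Varadhan(1983)]{donsker1983}
Donsker, M. D. and Varadhan, S. R. S. (1983). Asymptotic evaluation of certain Markov process expectations for large time. IV. \emph{Communications on Pure and Applied Mathematics} \textbf{36}, 183--212.

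\bibitem[Dupuis and Ellis(1997)]{dupuis1997}
Dupuis, P. and Ellis, R. S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

\bibitem[Gerchinovitz et~al.(2020)]{gerchinovitz2020}
Gerchinovitz, S., M\'enard, P. and Stoltz, G. (2020). Fano's inequality for random variables. \emph{Statistical Science} \textbf{35}, 178--201. arXiv:1702.05985.

\bibitem[Nguyen et~al.(2026)]{nguyen2026}
Nguyen, H. D., Westerhout, J., Guilmeau, T. and Arbel, J. (2026). Consistency of variational approximations under bounded Kullback--Leibler divergence. arXiv:2606.13230.

\bibitem[Nguyen, Wainwright and Jordan(2010)]{nguyen2010}
Nguyen, X., Wainwright, M. J. and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Transactions on Information Theory} \textbf{56}, 5847--5861. arXiv:0809.0853.

\bibitem[Ohn and Lin(2024)]{ohn2024}
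Ohn, I. and Lin, L. (2024). Adaptive variational Bayes: Optimality, computation and applications. \emph{The Annals of Statistics} \textbf{52}, 335--363. arXiv:2109.03204.

\bibitem[Ray and Szab\'o(2022)]{ray2022}
Ray, K. and Szab\'o, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. \emph{Journal of the American Statistical Association} \textbf{117}, 1270--1281. Numbering as in arXiv:1904.07150.

\bibitem[Wang and Blei(2019)]{wang2019}
Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. \emph{Journal of the American Statistical Association} \textbf{114}, 1147--1161.

\bibitem[Zhang and Gao(2020)]{zhang2020}
Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. \emph{The Annals of Statistics} \textbf{48}, 2180--2207.

\end{thebibliography}

\end{document}
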